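\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\LR}{\widetilde{LR}_{T}}
\newcommand{\cv}{\tilde{c}_{\alpha}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Degeneracy of the Conditional Likelihood Ratio Test under Discrete Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional likelihood ratio (CLR) test is often computed by searching over a grid. \citet{MS26} show that its null rejection probability vanishes at an exponential rate when the other grid points are far from the null value, even if their number grows polynomially. This paper proves that theorem in a few lines, from the triangle inequality and a central chi-square tail bound. The proof needs no analysis of the conditioning statistic or of any conditional distribution. The same inequality gives their companion theorem on zero power, provided that the noncentrality at the null value does not grow too quickly. A linear IV example shows that the power theorem is false without this proviso, and that the permitted rate of growth is sharp.
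\end{abstract}

\section{Introduction}

\citet{Moreira03} introduces the conditional likelihood ratio (CLR) test for linear instrumental variable (IV) models with possibly weak instruments, and \citet{AM16} carry the construction over to general moment conditions. The statistic involves the global minimum of the continuously updating GMM (CU--GMM) objective function. \citet{MNS26} obtain this minimum algebraically in linear IV models. A common substitute is to minimize over a finite grid.

\citet{MS26}, henceforth MS, show that this substitution can ruin the test. Suppose the grid has polynomially many points and the standardized population moments have norm of order $T^{\kappa-1/2}$, with $\kappa>1/2$, at each point other than the null value. Their Theorem 1 bounds the null rejection probability by $\exp(-CT^{2\kappa-1})$, and their Theorem 2 states the same bound for power. They reach Theorem 1 in stages. First, the conditional distribution of the statistic degenerates along suitable paths of the conditioning process. Second, the conditional critical value is eventually zero along those paths. Third, the conditioning process follows such a path with high probability. These facts are then combined into an unconditional bound.\footnote{This description follows Section 3 of MS. I have not seen their supplement, and I know of no other proof of their theorems.}

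This paper shows that all three stages can be omitted. The critical value is never negative, so the test cannot reject when the null value minimizes the objective over the grid. The square root of the objective is a norm, so at every point it differs from its population counterpart by at most the length of a standard normal vector. The null value is therefore the minimizer unless one of these vectors is longer than half the population gap. This gives a single finite-sample inequality, valid under the null and the alternative, from which Theorem 1 of MS follows at full strength with an explicit constant.

Taking square roots also reveals that Theorem 2 of MS needs one more hypothesis. It assumes a gap between squared norms, whereas the relevant gap is between the norms themselves. I give a homoskedastic IV design that meets its assumptions and has power tending to $1/2$. I prove the bound that does hold under those assumptions. It reduces to the bound of MS when the noncentrality at the null value is $O(T^{\kappa-1/2})$. This condition holds in both settings to which MS apply their theorem, so their conclusions in those settings stand.

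The ingredients are familiar. The observation that the grid minimum falls at the null value, and the use of a union bound over the grid, are due to MS. Exponentially small error probabilities for estimators on a discrete parameter set go back to \citet{Hammersley50}; see \citet{GS09} and \citet{CS12} for general results. Applying the triangle inequality to the norm of the sample moments is standard in consistency proofs, as in \citet{PP89}. Comparing the noise with half of a gap is the textbook argument for minimum-distance decoding. The contribution here is to show that these steps suffice, and to determine when the power bound holds.

Section \ref{sec:setup} describes the model and the test. Section \ref{sec:main} states the results and contains the complete proofs of the size and power theorems. Section \ref{sec:designs} examines sharpness in two designs, and Section \ref{sec:conclusion} concludes. The supplement at the end proves the remaining statements, none of which is used for those two theorems.

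\bigskip

\noindent\textbf{Notations:} The symbols $C,C_0,C_1$ stand for positive constants that do not depend on $T$ or on the grid point. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. As in MS, $f_{iT}=\ominus(a_T)$ means that $f_{iT}/a_T$ lies between two such constants for all $i$ and all large $T$. The level $\alpha\in(0,1)$ is fixed, $\chi^2_k$ is a central chi-square variable with $k$ degrees of freedom, and $\bar c$ is its $1-\alpha$ quantile. Assumptions and theorems are numbered as in MS.

\section{Moment conditions and conditional testing}\label{sec:setup}

\subsection{Setup}

Let $\varphi(X_t,\theta)\in\mathbb{R}^k$ be a moment function with parameter $\theta\in\mathbb{R}^q$, where $k$ and $q$ are fixed. Write
\begin{equation}
g_T(\theta)=T^{-1/2}\sum_{t=1}^T\varphi(X_t,\theta),\qquad m_T(\theta)=\E[g_T(\theta)].
\end{equation}
The true value $\theta^*$ satisfies $m_T(\theta^*)=0$, and the hypothesis under test is $H_0:m_T(\theta_0)=0$. I work in the Gaussian model of MS.

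\begin{assumption}[Gaussian Process]\label{a:gauss}
The process $g_T-m_T$ is Gaussian with mean zero and known covariance function $\Sigma(\theta,\tilde\theta)$, and each $\Sigma(\theta,\theta)$ is invertible.
\end{assumption}

Define the noncentrality and the standardized noise by
\begin{equation}
\lambda(\theta)=\big\|\Sigma(\theta,\theta)^{-1/2}m_T(\theta)\big\|,\qquad
\xi(\theta)=\Sigma(\theta,\theta)^{-1/2}\big[g_T(\theta)-m_T(\theta)\big],
\end{equation}
suppressing their dependence on $T$. Whether or not $H_0$ is true, $\xi(\theta)\sim\mathcal N(0,I_k)$ for each $\theta$. The size and power theorems use only these marginal distributions. Following the notation of MS, $\theta_0$ and $\Sigma$ do not vary with $T$, although this matters only for Corollary \ref{cor:iv} and Theorem \ref{thm:infeasible}.

\begin{example}\label{ex:iv}
In the linear IV model $y=D\theta^*+u$, with a $T\times k$ instrument matrix $Z$ and $\E(Z'u)=0$, the moments are
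\begin{equation}
g_T(\theta)=T^{-1/2}Z'(y-D\theta),\qquad m_T(\theta)=\sqrt T\,\Gamma_T(\theta^*-\theta),
\end{equation}
where $\Gamma_T=\E(Z'D/T)$. Put $b(\theta)=(1,-\theta')'$ and $W=\mathrm{vec}\big(T^{-1/2}Z'(y,D)\big)$, and let $\widetilde\Sigma$ be the variance of $W$. Then $g_T(\theta)=[b(\theta)'\otimes I_k]W$ and $\Sigma(\theta,\tilde\theta)=[b(\theta)'\otimes I_k]\widetilde\Sigma[b(\tilde\theta)\otimes I_k]$.
\end{example}

\subsection{The CLR test}

The CU--GMM objective function is
\begin{equation}\label{eq:Q}
Q_T(\theta)=\big\|\Sigma(\theta,\theta)^{-1/2}g_T(\theta)\big\|^2,
\end{equation}
and the likelihood ratio statistic is $Q_T(\theta_0)-\inf_\theta Q_T(\theta)$. \citet{AM16} compute its critical value conditionally on the process
\begin{equation}
h_T(\theta)=g_T(\theta)-\Sigma(\theta,\theta_0)\Sigma(\theta_0,\theta_0)^{-1}g_T(\theta_0),
\end{equation}
which vanishes at $\theta_0$ and is independent of $g_T(\theta_0)$. For any realized path $\bar h_T$, the null distribution of $g_T$ given $h_T=\bar h_T$ is that of
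\begin{equation}\label{eq:condlaw}
\theta\mapsto\bar h_T(\theta)+\Sigma(\theta,\theta_0)\Sigma(\theta_0,\theta_0)^{-1/2}\xi_0,\qquad \xi_0\sim\mathcal N(0,I_k).
\end{equation}

\section{Size and power under discrete approximation}\label{sec:main}

Let $\Theta_{P_T}=\{\theta_0,\theta_1,\dots,\theta_{P_T}\}$ be a search set of distinct points, with $P_T\ge1$. The approximated statistic and its critical value are
\begin{align}
\LR&=Q_T(\theta_0)-\min_{0\le i\le P_T}Q_T(\theta_i),\\
\cv(\bar h_T)&=\min\big\{c:\Pr\nolimits_{H_0}\big(\LR>c\mid h_T=\bar h_T\big)\le\alpha\big\}.\label{eq:cv}
\end{align}
The approximated CLR test rejects when $\LR>\cv(h_T)$.

\begin{assumption}[Search Set]\label{a:grid}
The set $\Theta_{P_T}$ (i) is nonrandom, (ii) includes $\theta_0$, and (iii) has cardinality bounded by a polynomial in $T$.
\end{assumption}

Write $\lambda_i=\lambda(\theta_i)$ and $\xi_i=\xi(\theta_i)$, and define the gap
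\begin{equation}
\delta_T=\min_{1\le i\le P_T}\lambda_i-\lambda_0 .
\end{equation}
The following proposition holds under both the null and the alternative.

\begin{proposition}\label{prop:main}
Under Assumptions \ref{a:gauss} and \ref{a:grid}(i)--(ii), for every $T$ with $\delta_T>0$,
\begin{equation}\label{eq:main}
\Pr\big(\LR>\cv(h_T)\big)\le(P_T+1)\Pr\big(\chi^2_k>\delta_T^2/4\big)\le2^{k/2}(P_T+1)\,e^{-\delta_T^2/16}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\LR\ge0$ and $\alpha<1$, no negative $c$ qualifies in (\ref{eq:cv}). Hence $\cv\ge0$. By (\ref{eq:Q}) and the triangle inequality,
\begin{equation}\label{eq:triangle}
\big|\sqrt{Q_T(\theta)}-\lambda(\theta)\big|\le\|\xi(\theta)\|.
\end{equation}
If $\|\xi_i\|\le\delta_T/2$ for all $i=0,\dots,P_T$, then for every $i\ge1$,
\begin{equation}\label{eq:chain}
\sqrt{Q_T(\theta_0)}\le\lambda_0+\delta_T/2\le\lambda_i-\delta_T/2\le\sqrt{Q_T(\theta_i)},
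\end{equation}
so $\LR=0$ and the test does not reject. Rejection thus requires one of the $P_T+1$ variables $\|\xi_i\|^2\sim\chi^2_k$ to exceed $\delta_T^2/4$, which gives the first inequality. The second is Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr(\chi^2_k>x)\le e^{-x/4}\,\E\big[e^{\chi^2_k/4}\big]=2^{k/2}e^{-x/4},
\end{equation}
at $x=\delta_T^2/4$.
\end{proof}

For the null hypothesis, MS impose the following rate.

\begin{assumption}[Noncentrality]\label{a:size}
There is $\kappa\in(1/2,1]$ with $\lambda_i=\ominus(T^{\kappa-1/2})$ for $1\le i\le P_T$.
\end{assumption}

\begin{theorem}[MS, Theorem 1]\label{thm:size}
Let Assumptions \ref{a:gauss}, \ref{a:grid}, and \ref{a:size} hold, and let $m_T(\theta_0)=0$. For some $C>0$ and all sufficiently large $T$,
\begin{equation}\label{eq:rate}
\Pr\big(\LR>\cv(h_T)\big)\le\exp(-CT^{2\kappa-1}).
\end{equation}
\end{theorem}

\begin{proof}
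Here $\lambda_0=0$, so $\delta_T\ge C_0T^{\kappa-1/2}$ for large $T$, where $C_0$ is the lower constant in Assumption \ref{a:size}. The factor $2^{k/2}(P_T+1)$ grows at most polynomially, so it is eventually below $\exp(C_0^2T^{2\kappa-1}/32)$. Then (\ref{eq:main}) gives (\ref{eq:rate}) with $C=C_0^2/32$.
\end{proof}

This completes the proof of the size theorem. It uses only the lower bound in Assumption \ref{a:size}, and it works whenever $\log P_T=o(T^{2\kappa-1})$. It also applies to any nonnegative critical value. In particular, it covers the simulated conditional quantiles used in practice, for any number of draws.

The conditional statements through which MS pass are no longer needed, but they are of interest in their own right. The same comparison of norms gives them in a form that does not involve the number of grid points.

\begin{proposition}\label{prop:cond}
Let Assumptions \ref{a:gauss} and \ref{a:grid}(i)--(ii) hold. For a path $\bar h_T$, put $\eta_T=\min_{i\ge1}\|\Sigma(\theta_i,\theta_i)^{-1/2}\bar h_T(\theta_i)\|$. Then
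\begin{equation}
\Pr\nolimits_{H_0}\big(\LR>0\mid h_T=\bar h_T\big)\le\Pr\big(\chi^2_k>\eta_T^2/4\big),
\end{equation}
and $\cv(\bar h_T)=0$ whenever $\eta_T^2\ge4\bar c$.
\end{proposition}

Taking $\eta_T=\ominus(T^{\kappa-1/2})$ and applying (\ref{eq:tail}) yields Propositions 1 and 2 of MS.

In the linear IV model, one normal vector controls the noise at all values of $\theta$, so even the union bound can be dropped. Corollary \ref{cor:iv} contains Corollaries 1 and 2 of MS and places no limit on the growth of $P_T$.

\begin{assumption}[Strong Instruments]\label{a:iv}
The matrix $\Gamma_T$ has a limit of rank $q$, and there is $\kappa\in(1/2,1]$ with $\|\theta_i-\theta^*\|=\ominus(T^{\kappa-1})$ for $1\le i\le P_T$.
\end{assumption}

\begin{corollary}\label{cor:iv}
In Example \ref{ex:iv}, let Assumptions \ref{a:gauss}, \ref{a:grid}(i)--(ii), and \ref{a:iv} hold. If $\|m_T(\theta_0)\|=O(1)$, as under the null or a local alternative, then (\ref{eq:rate}) holds for some $C>0$ and all sufficiently large $T$.
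\end{corollary}

For general alternatives, MS measure separation by squared noncentralities.

\begin{assumption}[Noncentrality Difference]\label{a:power}
There is $\kappa\in(1/2,1]$ with $\lambda_i^2-\lambda_0^2=\ominus(T^{2\kappa-1})$ for $1\le i\le P_T$.
\end{assumption}

A given difference of squares corresponds to a smaller gap $\delta_T$ when $\lambda_0$ is larger. The next theorem accounts for this.

\begin{theorem}[MS, Theorem 2, corrected]\label{thm:power}
Let Assumptions \ref{a:gauss}, \ref{a:grid}, and \ref{a:power} hold. For some $C_1>0$ and all sufficiently large $T$,
\begin{equation}\label{eq:power}
\Pr\big(\LR>\cv(h_T)\big)\le2^{k/2}(P_T+1)\exp\left(-\frac{C_1T^{4\kappa-2}}{\lambda_0^2+T^{2\kappa-1}}\right).
\end{equation}
If also $\lambda_0=O(T^{\kappa-1/2})$, then (\ref{eq:rate}) holds for some $C>0$ and all sufficiently large $T$.
\end{theorem}

\begin{proof}
For large $T$ and all $i\ge1$, we have $\lambda_i^2\ge\lambda_0^2+d$ with $d=C_0T^{2\kappa-1}$, where we may take $C_0\le1$. Hence
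\begin{equation}
\delta_T\ge\sqrt{\lambda_0^2+d}-\lambda_0\ge\frac{d}{2\sqrt{\lambda_0^2+d}},
\end{equation}
and (\ref{eq:main}) gives (\ref{eq:power}) with $C_1=C_0^2/64$. If $\lambda_0=O(T^{\kappa-1/2})$, the fraction in (\ref{eq:power}) is $\ominus(T^{2\kappa-1})$, and the polynomial factor is absorbed as before.
\end{proof}

MS state (\ref{eq:rate}) with no condition on $\lambda_0$. Section \ref{sec:counter} shows that this is not possible. The condition $\lambda_0=O(T^{\kappa-1/2})$ is satisfied by local alternatives and by alternatives with $\|m_T(\theta_0)\|=\ominus(T^{\kappa-1/2})$, which are the two cases that MS discuss. When $\kappa=1$, it is also satisfied whenever $\E[\varphi(X_t,\theta_0)]$ is bounded.

Inequality (\ref{eq:triangle}) also gives the last theorem of MS, on the infeasible test whose search set includes the true value.

\begin{theorem}[MS, Theorem 3]\label{thm:infeasible}
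Let Assumptions \ref{a:gauss} and \ref{a:grid} hold with $\theta^*\in\Theta_{P_T}$, and let $\|m_T(\theta_0)\|=\ominus(T^{\kappa-1/2})$ with $\kappa\in(1/2,1]$. For some $C>0$ and all sufficiently large $T$,
\begin{equation}
\Pr\big(\LR>\cv(h_T)\big)\ge1-\exp(-CT^{2\kappa-1}).
\end{equation}
\end{theorem}

\section{Sharpness}\label{sec:designs}

\subsection{Design with a location parameter}

The first design shows that the threshold $\delta_T/2$ in the proof cannot be improved. Let the $X_t$ be i.i.d.\ $\mathcal N(0,1)$, let $\varphi(X_t,\theta)=X_t-\theta$ and $\theta_0=\theta^*=0$, and search over $\{0,\pm T^{\kappa-1}\}$. Then $\delta_T=T^{\kappa-1/2}$, the process $h_T(\theta)=-\sqrt T\theta$ is nonrandom, and
\begin{equation}
\LR=\max\{0,\;2\delta_T|\xi_0|-\delta_T^2\}.
\end{equation}
The statistic is positive with probability $\Pr(\chi^2_1>\delta_T^2/4)$. Once this probability is at most $\alpha$, the critical value is zero and this is the exact rejection probability. The first bound in (\ref{eq:main}) exceeds it only by the factor $P_T+1=3$.

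\subsection{Design with homoskedastic errors}\label{sec:counter}

The second design shows that the condition on $\lambda_0$ in Theorem \ref{thm:power} cannot be relaxed to any faster rate. Fix $\kappa\in(1/2,1]$, put $d_T=T^{2\kappa-1}$, and take any positive sequence $\ell_T$ with $\ell_T^2/d_T\to\infty$. Consider Example \ref{ex:iv} with $k=q=1$, $Z_t=1$, $\theta^*=0$, and
\begin{equation}
y_t=u_t,\qquad D_t=\pi_T+v_t,\qquad \pi_T=\ell_T\sqrt{2/T},
\end{equation}
where the $(u_t,v_t)'$ are i.i.d.\ $\mathcal N(0,I_2)$. For $T$ large enough that $\ell_T^2>d_T$, let the search set consist of
\begin{equation}
\theta_0=1\qquad\text{and}\qquad\theta_1=-\sqrt{\frac{\ell_T^2+d_T}{\ell_T^2-d_T}} .
\end{equation}
Here $m_T(\theta)=-\sqrt2\,\ell_T\theta$ and $\Sigma(\theta,\tilde\theta)=1+\theta\tilde\theta$. Thus $\lambda(\theta)^2=2\ell_T^2\theta^2/(1+\theta^2)$, and
\begin{equation}
\lambda_0=\ell_T,\qquad\lambda_1^2-\lambda_0^2=T^{2\kappa-1}.
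\end{equation}
Assumptions \ref{a:gauss}, \ref{a:grid}, and \ref{a:power} hold and $m_T(\theta_0)\ne0$. These are all the hypotheses of Theorem 2 of MS.

\begin{proposition}\label{prop:counter}
Let $\beta_T=\Pr(\LR>\cv(h_T))$ in this design.
(i) We have $T^{1-2\kappa}\log\beta_T\to0$, so for every $C>0$ the bound (\ref{eq:rate}) fails for all large $T$.
(ii) If $\kappa<3/4$ and $\ell_T=\sqrt{T/2}$, then $\beta_T\to1/2$.
\end{proposition}

In part (ii), $\pi_T=1$, so the instrument is strong and the alternative is fixed. The expected difference between the two values of the objective is $T^{2\kappa-1}$, which diverges. The standard deviation of that difference is of the larger order $\sqrt T$, so either grid point is about equally likely to be the minimizer.

\section{Conclusion}\label{sec:conclusion}

The vanishing size of the approximated CLR test follows from two facts. Its critical value is nonnegative, and the square root of the CU--GMM objective stays within the length of a standard normal vector of the noncentrality. Conditioning plays no further part. The same facts bound power in terms of the gap between noncentralities. A gap of order $T^{2\kappa-1}$ between their squares delivers the rate of MS when the noncentrality at the null value is $O(T^{\kappa-1/2})$, and it need not do so otherwise.

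\section*{Supplement: remaining proofs}

Two of the proofs use an upper bound on the critical value. Under the conditional distribution (\ref{eq:condlaw}), we have $0\le\LR\le Q_T(\theta_0)=\|\xi_0\|^2\sim\chi^2_k$. Therefore
\begin{equation}\label{eq:cvbounds}
0\le\cv(\bar h_T)\le\bar c\qquad\text{for every path }\bar h_T .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:cond}]
Let $B_i=\Sigma(\theta_i,\theta_i)^{-1/2}\Sigma(\theta_i,\theta_0)\Sigma(\theta_0,\theta_0)^{-1/2}$. This is the covariance between two standard normal vectors, so $\|B_i\|\le1$ by the Cauchy--Schwarz inequality. Under (\ref{eq:condlaw}), if $\|\xi_0\|\le\eta_T/2$, then for every $i\ge1$,
\begin{equation*}
\sqrt{Q_T(\theta_i)}=\big\|\Sigma(\theta_i,\theta_i)^{-1/2}\bar h_T(\theta_i)+B_i\xi_0\big\|\ge\eta_T-\|\xi_0\|\ge\|\xi_0\|=\sqrt{Q_T(\theta_0)},
\end{equation*}
so $\LR=0$. This proves the bound. If $\eta_T^2\ge4\bar c$, the bound is at most $\alpha$, so $c=0$ qualifies in (\ref{eq:cv}) and $\cv(\bar h_T)=0$.
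\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iv}]
The vector $W$ is a linear function of the values of $g_T$ at the origin and at the $q$ coordinate vectors, so it is Gaussian. We may thus represent it as $\E W+\widetilde\Sigma^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I_{k(q+1)})$. Then
\begin{equation*}
\xi(\theta)=A(\theta)\zeta,\qquad A(\theta)=\Sigma(\theta,\theta)^{-1/2}[b(\theta)'\otimes I_k]\widetilde\Sigma^{1/2}.
\end{equation*}
Since $A(\theta)A(\theta)'=I_k$, we have $\|\xi(\theta)\|\le\|\zeta\|$ for all $\theta$. By (\ref{eq:chain}) and (\ref{eq:tail}), whenever $\delta_T>0$,
\begin{equation*}
\Pr\big(\LR>\cv(h_T)\big)\le\Pr(\|\zeta\|>\delta_T/2)\le2^{k(q+1)/2}e^{-\delta_T^2/16}.
\end{equation*}

It remains to show that $\delta_T=\ominus(T^{\kappa-1/2})$. The singular values of $\Gamma_T$ are eventually bounded away from zero and infinity. Hence $\|m_T(\theta_i)\|=\ominus(T^{\kappa-1/2})$ for $i\ge1$, and $\|\theta^*-\theta_0\|=O(T^{-1/2})$. As $\kappa\le1$, the search set eventually lies in a fixed compact set. On that set, the continuous positive definite matrix $\Sigma(\theta,\theta)$ has eigenvalues bounded away from zero and infinity. Thus $\lambda_i=\ominus(T^{\kappa-1/2})$ for $i\ge1$, while $\lambda_0=O(1)$.
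\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infeasible}]
We have $\lambda(\theta^*)=0$ and $\lambda_0=\ominus(T^{\kappa-1/2})$. If $\|\xi(\theta_0)\|$ and $\|\xi(\theta^*)\|$ are both at most $\lambda_0/3$, then (\ref{eq:triangle}) gives
\begin{equation*}
\LR\ge Q_T(\theta_0)-Q_T(\theta^*)\ge(2\lambda_0/3)^2-(\lambda_0/3)^2=\lambda_0^2/3 .
\end{equation*}
For large $T$ this exceeds $\bar c$, and the test rejects by (\ref{eq:cvbounds}). By (\ref{eq:tail}), the probability of not rejecting is then at most $2^{1+k/2}e^{-\lambda_0^2/36}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Put $S_0=-g_T(\theta_0)/\sqrt2$ and $S_1=g_T(\theta_1)/\sqrt{1+\theta_1^2}$. These variables are jointly normal, with means $\lambda_0$ and $\lambda_1$ and unit variances. Their covariance is $-(1+\theta_1)/\sqrt{2(1+\theta_1^2)}$, which tends to zero because $\theta_1\to-1$. Hence $U=S_0-S_1$ and $V=S_0+S_1$ are independent normal variables whose variances tend to $2$. Their means satisfy
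\begin{equation*}
\E V=\lambda_0+\lambda_1\ge2\ell_T,\qquad -\E U=\delta_T=\frac{d_T}{\lambda_0+\lambda_1}\le\frac{d_T}{2\ell_T}.
\end{equation*}
In particular, $\Pr(V>\ell_T)\to1$. Since $\LR=\max\{0,S_0^2-S_1^2\}=\max\{0,UV\}$, the bounds (\ref{eq:cvbounds}) imply
\begin{equation}\label{eq:sandwich}
\Pr(U>\bar c/\ell_T)\Pr(V>\ell_T)\le\beta_T\le\Pr(U>0)+\Pr(V<0).
\end{equation}

For (i), let $x_T=(\delta_T+\bar c/\ell_T)/\sqrt{\mathrm{var}(U)}$. Because $\delta_T^2/d_T\le d_T/(4\ell_T^2)\to0$ and $d_T\to\infty$, we have $(x_T+1)^2=o(d_T)$. Integrating the standard normal density over $[x_T,x_T+1]$ gives
\begin{equation*}
\Pr(U>\bar c/\ell_T)\ge(2\pi)^{-1/2}e^{-(x_T+1)^2/2}=e^{-o(d_T)}.
\end{equation*}
The lower bound in (\ref{eq:sandwich}) and $\beta_T\le1$ now show that $d_T^{-1}\log\beta_T\to0$.

For (ii), we have $0<\delta_T\le T^{2\kappa-3/2}/\sqrt2\to0$. Thus $U$ converges in distribution to $\mathcal N(0,2)$, and both sides of (\ref{eq:sandwich}) tend to $1/2$.
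\end{proof}

\begin{thebibliography}{9}

\bibitem[Andrews and Mikusheva(2016)]{AM16}
Andrews, I. and A. Mikusheva (2016).
Conditional inference with a functional nuisance parameter.
\emph{Econometrica} 84, 1571--1612.

\bibitem[Choirat and Seri(2012)]{CS12}
Choirat, C. and R. Seri (2012).
Estimation in discrete parameter models.
\emph{Statistical Science} 27, 278--293.

\bibitem[Golubev and Spokoiny(2009)]{GS09}
Golubev, Y. and V. Spokoiny (2009).
Exponential bounds for minimum contrast estimators.
arXiv:0901.0655.

\bibitem[Hammersley(1950)]{Hammersley50}
Hammersley, J. M. (1950).
On estimating restricted parameters.
\emph{Journal of the Royal Statistical Society, Series B} 12, 192--240.

\bibitem[Moreira(2003)]{Moreira03}
Moreira, M. J. (2003).
A conditional likelihood ratio test for structural models.
\emph{Econometrica} 71, 1027--1048.

\bibitem[Moreira, Newey, and Sharifvaghefi(2026)]{MNS26}
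Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026).
An algebraic approach to continuously updating GMM: Estimation and inference.
arXiv:2609.36445.

\bibitem[Moreira and Sharifvaghefi(2026)]{MS26}
Moreira, M. J. and M. Sharifvaghefi (2026).
Properties of the conditional likelihood ratio test under discrete approximation.
arXiv:2607.04380, version of July 2026.

\bibitem[Pakes and Pollard(1989)]{PP89}
Pakes, A. and D. Pollard (1989).
Simulation and the asymptotics of optimization estimators.
\emph{Econometrica} 57, 1027--1057.

\end{thebibliography}

\end{document}
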